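# How Much Multi-Gossip Does Decentralized Composite Optimization Need? Lower Bounds for Single-Correction Methods and a Single-Gossip Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** MG-Skip solves strongly convex problems with a shared regularizer in $\mathcal O(\sqrt{\kappa\chi}\log 1/\epsilon)$ expected communication rounds, where $\kappa$ is the condition number and $\chi$ is the inverse spectral gap. It communicates in bursts of about $\sqrt\chi$ gossip steps. We determine how far these bursts can be shortened.

We consider methods that keep one correction vector per node and mix it by nonexpansive gossip polynomials of degree at most $K\le\sqrt\chi/3$. On a ring they need $\Omega((\chi/K)\log 1/\epsilon)$ rounds as $\epsilon\to0$, provided their gains and iteration counts are subpolynomial in $1/\epsilon$. Momentum, adaptive skipping and free averaging of the iterates are allowed. For $\chi\ge\kappa$, bursts of order $\sqrt{\chi/\kappa}$ are therefore necessary in this class to match MG-Skip, and they suffice.

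The regularizer is the cause: without it, MG-Skip attains its communication bound with $K=1$ and a suitable stepsize. A relaxed iteration outside the class does so for every convex regularizer and every connected undirected network. We also find the worst-case rate gap of MG-Skip within a factor of two, and show that RandProx can converge sublinearly with a shared regularizer.

## I. Introduction

Let $n$ agents on an undirected connected network seek

$$
x^\star=\arg\min_{x\in\mathbb R^d}\Big\{\frac1n\sum_{i=1}^n f_i(x)+r(x)\Big\}.\tag{1}
$$

Only node $i$ can evaluate $\nabla f_i$, while every node can evaluate the proximal mapping of $r$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\mu>0$ and $\kappa:=L/\mu$. The function $r$ is proper, closed and convex.

Linear convergence for (1) is known for the frameworks PUDA [2] and ABC [3], and for accelerated methods such as ProxMudag [4]. The benchmark for communication is $\sqrt{\kappa\chi}\log1/\epsilon$, which cannot be improved in the worst case over networks [6]. For $r=0$, the analysis of ProxSkip [5] reaches it by local updates when $\chi\lesssim\kappa$. Accelerated gossip removes this restriction in [10].

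For composite problems, Guo, Wang, Shi and Cao [1] remove the restriction with MG-Skip, in which each communication is a burst of gossip steps. FlexATC [7] extends their analysis to other mixing matrices. The authors of [1] also observe that RandProx [8] converges linearly in their experiments, although no proof is available.

The existing lower bounds do not tell whether bursts are needed. The bound of [6] ignores how rounds are grouped, and the sublinear bound of [2] needs different regularizers at different nodes. For $r=0$, momentum methods reach the benchmark without inner gossip loops [9], [17]. This leaves a question: *how long must the bursts be when a regularizer is present?*

Our answers are listed below and compared in Table I.

- For the single-correction methods of Definition 1 on a ring, with $K\le\sqrt\chi/3$, we prove an $\Omega((\chi/K)\log1/\epsilon)$ lower bound at high accuracy (Theorem 1). MG-Skip attains it when $K\le\sqrt{\chi/\kappa}$.
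- On every network, the rate gap proved for MG-Skip in [7] can be improved by a factor of at most two. We also bound its number of bursts from below, uniformly over its stepsize and communication probability (Theorem 2).
- A relaxation of MG-Skip with two stored vectors and $K=1$ needs $\mathcal O(\sqrt{\kappa\chi}\log1/\epsilon)$ expected rounds on every network (Theorem 3). When $\chi\gg\kappa$, it uses more gradients than MG-Skip.
- Assumption 1 does not imply linear convergence of RandProx (Section IV-A).

**Table I.** Communication rounds per unit of $\log1/\epsilon$ when $\chi\ge\kappa$.

| Method | $r\ne0$ | Burst length | Rounds |
|---|---|---|---|
| ProxSkip, stepsize $1/L$ [5] | no | $1$ | $\mathcal O(\chi)$ |
| FlexATC [7] | yes | $1$ | $\mathcal O(\chi)$ |
| MG-Skip [1] | yes | $\approx\sqrt\chi$ | $\mathcal O(\sqrt{\kappa\chi})$ |
| Single-correction methods on a ring (Theorem 1) | yes | $K\le\sqrt\chi/3$ | $\Omega(\chi/K)$ |
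| MG-Skip (Corollary 1) | yes | $K\le\lceil\sqrt{\chi/\kappa}\rceil$ | $\mathcal O(\chi/K)$ |
| SG-Skip (Theorem 3) | yes | $1$ | $\mathcal O(\sqrt{\kappa\chi})$ |

## II. The Proposed Algorithm

Bold lowercase letters are $n\times d$ matrices with one row per node, equipped with the Frobenius norm. Mixing matrices carry the spectral norm, and $\mathbf 1$ is the all-ones vector. Row $i$ of $\nabla F(\mathbf x)$ is $\nabla f_i(x_i)$, proximal mappings act row by row, and every row of $\mathbf x^\star$ is $x^\star$.

All methods start from zero. For a given network and given $\mu,L$, a method is *$\epsilon$-accurate* if, on every problem satisfying Assumption 1, its output $\hat{\mathbf x}$ obeys

$$
\mathbb E\|\hat{\mathbf x}-\mathbf x^\star\|^2\le\epsilon\Delta,\qquad
\Delta:=\|\mathbf x^\star\|^2+\frac{\|\nabla F(\mathbf x^\star)\|^2}{\mu L}.
$$

Like the potential in [1], $\Delta$ accounts for both the primal and the dual initial error.

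### A. Network Graph

**Assumption 2.** The matrix $W$ is symmetric, doubly stochastic and supported on the network, and $\rho:=\|W-\frac1n\mathbf 1\mathbf 1^{\sf T}\|\in(0,1)$. We write $\chi:=1/(1-\rho)$.

Both assumptions are in force throughout. A burst of length $K$ multiplies by a polynomial in $W$ of degree at most $K$. A symmetric matrix $B$ is *admissible* if $0\preceq B\preceq I$ and its null space is $\mathrm{span}(\mathbf 1)$.

The *ring* has $n\ge4$ nodes, with $W_{ij}=1/3$ for $j\in\{i-1,i,i+1\}$ modulo $n$. For this network,

$$
\rho=\frac{1+2\cos(2\pi/n)}3,\qquad \chi=\frac{3}{4\sin^2(\pi/n)}=\Theta(n^2).
$$

**Proposition 1.** *On the ring, let $H$ be a polynomial in $W$ of degree at most $k\le\sqrt\chi/3$, with $H\mathbf 1=\mathbf 1$ and $\|H\|\le1$. Its eigenvalue on the $\rho$-eigenspace of $W$ is at least*

$$
1-3k^2/\chi\ \ge\ e^{-4k^2/\chi}.
$$

*Proof.* See Appendix A.

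### B. Algorithm Development and Intuition

Let $\theta_t\in\{0,1\}$ be independent coins with mean $p\in(0,1]$. MG-Skip is the iteration

$$
\begin{aligned}
\hat{\mathbf z}^t&=\mathbf x^t-\alpha(\nabla F(\mathbf x^t)+\mathbf y^t),\\
\mathbf y^{t+1}&=\mathbf y^t+\tfrac{p\theta_t}{\alpha}B\hat{\mathbf z}^t,\\
\mathbf x^{t+1}&=\mathrm{prox}_{\alpha r}(\hat{\mathbf z}^t-\theta_tB\hat{\mathbf z}^t).
\end{aligned}\tag{2}
$$

In [1], $B=(I-\bar M)/2$ for a particular gossip polynomial $\bar M$. We allow any admissible $B$.

The following heuristic motivates our results. If $r=0$ and $\alpha$ is small, the pair $(\mathbf x,\mathbf y)$ behaves like a lightly damped wave, which crosses a ring in order $n$ steps. If instead $r$ confines $\mathbf x$ to a very small set, the proximal mapping erases one of the two states. The corrected gradient $\mathbf s^t=\nabla F(\mathbf x^t)+\mathbf y^t$ then follows

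$$
\mathbf s^{t+1}\approx(I-p\theta_tB)\mathbf s^t.
$$

With single gossip steps this is a diffusion, which takes order $n^2$ steps.

The remedy is to store the argument of the proximal mapping rather than its value. For $\omega\in(0,1/2]$ and $\mathbf z^0=\mathbf y^0=0$, define **SG-Skip** (single-gossip skipping) by

$$
\begin{aligned}
\mathbf x^t&=\mathrm{prox}_{r/L}(\mathbf z^t),\\
\hat{\mathbf z}^t&=(1-\omega)\mathbf z^t+\omega\big(\mathbf x^t-\tfrac1L(\nabla F(\mathbf x^t)+\mathbf y^t)\big),\\
\mathbf y^{t+1}&=\mathbf y^t+\tfrac{p\theta_tL}{\omega}B\hat{\mathbf z}^t,\\
\mathbf z^{t+1}&=\hat{\mathbf z}^t-\theta_tB\hat{\mathbf z}^t,
\end{aligned}\tag{3}
$$

with $B=(I-W)/2$. Each node stores two vectors and sends one vector when $\theta_t=1$.

The local step in (3) follows Robinson's normal map [12]. Huang, Pu and Nedić [11] combined that map with exact diffusion for nonconvex stochastic problems, and (3) with $p=1$ is essentially their iteration with exact gradients. Our additions are the skipping and the communication-optimal linear rate.

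### C. Relation with Existing Algorithmic Frameworks

**Definition 1.** A *single-correction method* with burst length $K$ and gain $G\ge1$ starts from $\mathbf x^0=\mathbf y^0=0$. For $t=0,\dots,T-1$ it computes

$$
\begin{aligned}
\mathbf s^t&=\nabla F(\mathbf u^t)+\mathbf y^t,\\
\mathbf x^{t+1}&=\mathrm{prox}_{\alpha_tr}(\mathbf v^t-\alpha_tA_t\mathbf s^t),\\
\mathbf y^{t+1}&=\mathbf y^t-B_t\mathbf s^t+\mathbf w^t,
\end{aligned}\tag{4}
$$

subject to two conditions.

1. $A_t$ and $B_t$ are polynomials in $W$ of degree at most $K$, with $A_t\mathbf 1=\mathbf 1$, $B_t\mathbf 1=0$, $\|A_t\|\le1$ and $\|I-B_t\|\le1$.
2. $\alpha_t\ge1/(GL)$. Each of $\|\mathbf u^t\|$, $\|\mathbf v^t\|$ and $\|\mathbf w^t\|/L$ is at most $G$ times the largest norm of an iterate $\mathbf x^j$ computed so far.

An arbitrary randomized rule chooses these quantities and the final output. It may know all the $f_i$ and all past iterates, but it has no other access to $r$. The cost is $C:=\sum_t\deg B_t$, with $\deg 0=0$.

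Only the mixing of the correction is charged. Momentum and even exact averaging of the iterates are free, since they enter through $\mathbf u^t,\mathbf v^t,\mathbf w^t$.

Table II places known methods in the form (4). With fixed parameters, and mixing matrices satisfying condition 1, each has a gain independent of $\epsilon$. For MG-Skip one can take $G=\max\{1,1/(\alpha L)\}$.

**Table II.** Instances of (4), in terms of each method's own matrices.

| Method | $A_t$ | $B_t$ |
|---|---|---|
| MG-Skip [1] | $I-\theta_tB$ | $p\theta_tB$ |
| FlexATC [7] | $\theta_tA+(1-\theta_t)I$ | $p\theta_tB$ |
| PUDA [2] | $\bar{\mathcal A}$ | $\mathcal B^2$ |
| ProxMudag [4], with mixing matrix $M$ | $M$, with $A_0=I$ | $I-A_t$ |
| RandProx [8], see (7) | $I$ | $0$ |

## III. Main Results

We begin with a lemma on one communication step. Its first inequality is the basic estimate of [1], [5], [7]. The second controls a cross term, a standard device for primal-dual dynamics [13].

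Write $\|\mathbf y\|_\dagger^2:=\langle\mathbf y,B^\dagger\mathbf y\rangle$, where $B^\dagger$ is the pseudoinverse.

**Lemma 1.** *Let $B$ be admissible, $\omega>0$ and $\mathbf 1^{\sf T}\mathbf y=0$. Let $\theta$ be a coin with mean $p$. For any $\mathbf a$, set*

$$
\mathbf b=\mathbf a-\omega\mathbf y,\qquad \mathbf z^+=\mathbf b-\theta B\mathbf b,\qquad \mathbf y^+=\mathbf y+\tfrac{p\theta}{\omega}B\mathbf b.
$$

*Then*

$$
\mathbb E\Big[\|\mathbf z^+\|^2+\tfrac{\omega^2}{p^2}\|\mathbf y^+\|_\dagger^2\Big]\le\|\mathbf a\|^2-\omega^2\|\mathbf y\|^2+\tfrac{\omega^2}{p^2}\|\mathbf y\|_\dagger^2,\tag{5}
$$

$$
\mathbb E\,\omega\langle\mathbf z^+,B^\dagger\mathbf y^+\rangle\le\omega\langle\mathbf a,B^\dagger\mathbf y\rangle-\tfrac34\omega^2\|\mathbf y\|_\dagger^2+4p^2\big(\|\mathbf a\|^2+\omega^2\|\mathbf y\|^2\big).\tag{6}
$$

*Proof.* See Appendix B.

### A. Lower Bounds

**Theorem 1.** *On the ring, let $1\le K\le\sqrt\chi/3$. Suppose a single-correction method with burst length $K$ and gain $G$ is $\epsilon$-accurate after $T$ iterations. Then there is a problem with $d=3$, whose regularizer is the indicator of a disc, on which*

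$$
\mathbb E[C]\ \ge\ \frac{\chi}{32K}\,\ln\frac{1}{10^5\,n\kappa G^2T^2\epsilon}.
$$

*Proof.* See Appendix C.

Fix the network and $\kappa$, and suppose $GT=\epsilon^{-o(1)}$. This holds for any method of the class with a fixed gain and a uniform linear rate. The logarithm is then $(1-o(1))\ln(1/\epsilon)$.

For MG-Skip itself we can treat every network, and place no limit on the number of local steps.

**Theorem 2.** *Let $B$ be admissible with smallest nonzero eigenvalue $\sigma$. Let $0<\alpha<2/L$ and $\zeta_0:=\max\{(1-\alpha\mu)^2,(1-\alpha L)^2\}$.*

*(a) The worst-case rate of (2),*

$$
\zeta^\star:=\limsup_{T\to\infty}\Big(\sup_{\text{problems}}\mathbb E\|\mathbf x^T-\mathbf x^\star\|^2/\Delta\Big)^{1/T},
$$

*satisfies*

$$
\max\{\zeta_0,\ 1-2p^2\sigma+p^3\sigma^2\}\ \le\ \zeta^\star\ \le\ \max\{\zeta_0,\ 1-p^2\sigma\}.
$$

*(b) Let $\kappa\ge2$ and $\sigma\le\beta\le1/16$. If the output $\mathbf x^T$ is $\epsilon$-accurate, the expected number of bursts satisfies*

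$$
pT\ \ge\ \frac1{12\beta}\ln\frac{\beta^2}{20\epsilon}.
$$

*Proof.* See Appendix D. The upper bound in (a) is known [1], [7].

**Corollary 1.**

*(a) On any network with $\chi\ge\kappa$, let $1\le K\le\lceil\sqrt{\chi/\kappa}\rceil$. With $\alpha=1/L$, $p=1$ and Chebyshev bursts of length $K$, MG-Skip is $\epsilon$-accurate after*

$$
T=\Big\lceil\frac{10\chi}{K^2}\ln\frac{10\chi}{\kappa K^2\epsilon}\Big\rceil
$$

*iterations, that is, after $KT$ rounds.*

*(b) On the ring, let $\kappa\ge2$, $1\le K\le\sqrt\chi/5$ and $\epsilon\le(3\chi)^{-4}$. For every $\alpha\in(0,2/L)$, every $p$ and every admissible burst of length $K$, MG-Skip needs at least $\frac{\chi}{36K}\ln\frac1\epsilon$ expected rounds to be $\epsilon$-accurate.*

*Proof.* See Appendix E.

These results have three consequences.

**• The critical burst length is $\sqrt{\chi/\kappa}$.** On a ring with $\chi\ge\kappa$, Theorem 1 shows that a single-correction method with $GT=\epsilon^{-o(1)}$ needs $K=\Omega(\sqrt{\chi/\kappa})$ to reach the benchmark. At $K=\lceil\sqrt{\chi/\kappa}\rceil$, Corollary 1(a) recovers both complexities of [1]: $\mathcal O(\kappa\log1/\epsilon)$ gradients and $\mathcal O(\sqrt{\kappa\chi}\log1/\epsilon)$ rounds. The bursts of [1] can thus be shortened by a factor of order $\sqrt\kappa$, and no further. At that length no skipping is needed.

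**• The threshold for free skipping is determined within a factor $\sqrt2$.** By Theorem 2(a), $\zeta^\star=\zeta_0$ when $p^2\sigma\ge1-\zeta_0$, whereas $\zeta^\star>\zeta_0$ when $p^2\sigma<(1-\zeta_0)/2$.

**• Mixing only the iterates gives no uniform linear rate at fixed gain.** If $B_t\equiv0$, as in RandProx, then $C=0$. Under the hypotheses of Theorem 1, this forces $\epsilon\ge1/(10^5n\kappa G^2T^2)$.

### B. Convergence Analysis

**Theorem 3.** *Put $\sigma=1/(2\chi)$ and run SG-Skip with*

$$
\omega=\tfrac12\min\{1,\sqrt{\kappa\sigma}\},\qquad p=\min\{1,1/\sqrt{\kappa\sigma}\}.
$$

*Then*

$$
\mathbb E\|\mathbf x^t-\mathbf x^\star\|^2\le4\Big(1-\frac{\omega}{25\kappa}\Big)^t\Delta.
$$

*It is therefore $\epsilon$-accurate after $\mathcal O((\kappa+\sqrt{\kappa\chi})\log1/\epsilon)$ iterations and $\mathcal O(\sqrt{\kappa\chi}\log1/\epsilon)$ expected rounds.*

*Proof.* See Appendix F.

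### C. Further Discussions

*The role of the regularizer.* When $r=0$ we have $\mathbf x^t=\mathbf z^t$, and (3) is exactly (2) with $K=1$ and $\alpha=\omega/L$. On smooth problems, a smaller stepsize therefore removes the connectivity requirement. Network-dependent stepsize tuning is also studied, for gradient tracking, in [16]. Corollary 1(b) shows that no choice of $\alpha$ and $p$ has this effect for all regularizers.

*What bursts still provide.* When $\chi\gg\kappa$, SG-Skip uses order $\sqrt{\kappa\chi}$ gradients per unit of $\log1/\epsilon$, against order $\kappa$ for MG-Skip. Its relaxation parameter also depends on $\rho$. Bursts remain useful when gradients are expensive.

*Scope.* Theorem 1 concerns a class of methods, and Theorem 3 shows that it cannot hold for all methods. The class excludes a second correction vector and expansive steps with $\|I-B_t\|>1$. All our lower bounds are worst-case over $r$. We do not claim them for the $\ell_1$ norm used in the experiments of [1].

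## IV. Examples

Both examples are analytic.

### A. Sublinear Convergence of RandProx on One Fixed Problem

Applied to (1) with communication skipping, RandProx reads

$$
\begin{aligned}
\mathbf x^{t+1}&=\mathrm{prox}_{\alpha r}\big(\mathbf u^t-\alpha(\nabla F(\mathbf u^t)+\mathbf y^t)\big),\\
\mathbf y^{t+1}&=\mathbf y^t+\tfrac{p\theta_t}{\alpha}B\mathbf x^{t+1},\qquad
\mathbf u^{t+1}=(I-\theta_tB)\mathbf x^{t+1}.
\end{aligned}\tag{7}
$$

Take $n=2$, $d=1$, $\alpha=1$ and

$$
f_1(x)=\tfrac12(x-1)^2,\qquad f_2(x)=\tfrac12(x+1)^2,\qquad r(x)=\tfrac34|x|^{4/3}.
$$

Then $x^\star=0$. Let $\sigma\in(0,1]$ be the nonzero eigenvalue of $B$. The two nodes always hold opposite values. With $w_t=1-y_1^t$ and $\xi_t=x_1^{t+1}$,

$$
\xi_t+\xi_t^{1/3}=w_t,\qquad w_{t+1}=w_t-p\theta_t\sigma\xi_t,\qquad w_0=1.
$$

For $w_t\in(0,1]$, the first equation gives $w_t^3/8\le\xi_t\le\min\{w_t^3,w_t/2\}$. Hence $w_{t+1}\in(0,1]$. Since $(1-a)^{-2}\le1+6a$ on $[0,1/2]$, we also get $w_{t+1}^{-2}\le w_t^{-2}+6$. For every sequence of coins, therefore,

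$$
|x_1^{t+1}-x^\star|\ge\tfrac18(1+6t)^{-3/2}.
$$

The linear convergence observed in [1] cannot be proved from Assumption 1.

### B. A Ring with $\kappa=2$

Let $n$ be large, $K=1$ and $\epsilon\le(3\chi)^{-4}$. By Theorem 3, a tuned MG-Skip solves all smooth problems in $\mathcal O(n\log1/\epsilon)$ rounds. By Corollary 1, its best tuning for composite problems takes $\Theta(n^2\log1/\epsilon)$ rounds. SG-Skip solves the composite problems in $\mathcal O(n\log1/\epsilon)$ rounds, with the same storage and message size.

## V. Conclusion

A shared regularizer can reduce a single-correction method to plain gossip on its gradients. On rings with $\chi\ge\kappa$, and at high accuracy, this makes bursts of order $\sqrt{\chi/\kappa}$ necessary and sufficient for such methods to reach $\mathcal O(\sqrt{\kappa\chi}\log1/\epsilon)$ rounds. Relaxing the update before the proximal step reaches the same bound with single gossip steps. The factor of two in Theorem 2(a) remains open.

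## Appendix A: Proof of Proposition 1

We use two classical inequalities [14]. Let $Q$ be a real polynomial of degree at most $k$, and let $M=\max_{[-1,1]}|Q|$.

- Markov's inequality: $|Q'|\le k^2M$ on $[-1,1]$.
- Bernstein's inequality: $|\frac{d}{d\varphi}Q(\cos\varphi)|\le kM$.

The eigenvalues of $H$ are $Q(\cos(2\pi j/n))$ for such a $Q$, with $Q(1)=1$. They have modulus at most one. Every angle is within $\pi/n$ of some $2\pi j/n$, so $M\le1+\pi kM/n$.

From $\sin(\pi/n)\ge2/n$ we get $\chi\le3n^2/16$. Thus $\pi k/n<1/2$ and $M\le2$. Markov's inequality now gives

$$
1-Q(\cos(2\pi/n))\le2k^2\big(1-\cos(2\pi/n)\big)=3k^2/\chi.
$$

Finally, $3k^2/\chi\le1/3$, and $1-a\ge e^{-4a/3}$ on $[0,1/3]$. ∎

## Appendix B: Proof of Lemma 1

Since $B^2\preceq B$ and $B^\dagger B\mathbf y=\mathbf y$,

$$
\mathbb E\|\mathbf z^+\|^2\le\|\mathbf b\|^2-p\langle\mathbf b,B\mathbf b\rangle,
$$

$$
\tfrac{\omega^2}{p^2}\mathbb E\|\mathbf y^+\|_\dagger^2=\tfrac{\omega^2}{p^2}\|\mathbf y\|_\dagger^2+2\omega\langle\mathbf y,\mathbf b\rangle+p\langle\mathbf b,B\mathbf b\rangle.
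$$

Add these and use $\|\mathbf b\|^2+2\omega\langle\mathbf y,\mathbf b\rangle=\|\mathbf a\|^2-\omega^2\|\mathbf y\|^2$. This proves (5).

For (6), expansion gives

$$
\mathbb E\,\omega\langle\mathbf z^+,B^\dagger\mathbf y^+\rangle=\omega\langle\mathbf a,B^\dagger\mathbf y\rangle-\omega^2\|\mathbf y\|_\dagger^2-p\omega\langle\mathbf b,\mathbf y\rangle+p^2\langle\mathbf b,(B^\dagger B-B)\mathbf b\rangle.
$$

The last term is at most $p^2\|\mathbf b\|^2$. Because $\|\mathbf y\|\le\|\mathbf y\|_\dagger$, the third term is at most $p^2\|\mathbf b\|^2+\frac14\omega^2\|\mathbf y\|_\dagger^2$. Conclude with $\|\mathbf b\|^2\le2\|\mathbf a\|^2+2\omega^2\|\mathbf y\|^2$. ∎

## Appendix C: Proof of Theorem 1

We build two constraint sets that the method cannot distinguish until its correction has mixed.

Let $\Gamma=\sqrt n\,GT$. We may assume $10^5\kappa\Gamma^2\epsilon<1$, since otherwise the claim is trivial. Define

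$$
\delta=(24^3\kappa\Gamma^2\epsilon)^{1/4}<\tfrac23,\qquad \tau=\frac{\delta}{12\Gamma},\qquad \eta=\frac{\tau\delta}{2},\qquad C_0=\frac{\chi}{4K}\ln\frac{2}{3\delta}.
$$

Then $\eta^2=24\kappa\epsilon$ and $\eta<1$.

*Step 1: the two problems.* Let $c_i=(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n,0)$, $e=(0,0,1)$ and

$$
f_i(x)=\tfrac\mu2\|x\|^2-L\langle e+c_i,x\rangle.
$$

Let $D$ be the disc of radius $\tau$ centered at the origin in the plane $e^\perp$. Let $D'=\mathrm{conv}(D\cup\{\eta e\})$. The regularizer is the indicator of $D$ or of $D'$.

The average loss is $\frac\mu2\|x\|^2-L\langle e,x\rangle$. Its minimizer is $0$ on $D$ and $\eta e$ on $D'$. In both cases $\|\nabla f_i(x^\star)\|^2\le2L^2$, so $\Delta\le3\kappa n$.

*Step 2: the proximal arguments in the run on $D$.* All iterates satisfy $\|\mathbf x^t\|\le\sqrt n\,\tau$. Put $\mathbf g=\nabla F(0)$ and $P_t=\prod_{j<t}(I-B_j)$. By (4),

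$$
\mathbf y^{t+1}+\mathbf g=(I-B_t)(\mathbf y^t+\mathbf g)-\mu B_t\mathbf u^t+\mathbf w^t.
$$

Since $\|I-B_t\|\le1$ and $\|B_t\|\le2$, induction gives

$$
\|\mathbf y^t+\mathbf g-P_t\mathbf g\|\le3tLG\sqrt n\,\tau.
$$

The argument $\mathbf q^t=\mathbf v^t-\alpha_tA_t\mathbf s^t$ of the proximal mapping therefore satisfies, for $t<T$,

$$
\|\mathbf q^t/\alpha_t+A_tP_t\mathbf g\|\le(3t+2)LG\sqrt n\,\tau\le L\delta/4.
$$

The first two columns of $\mathbf g$ lie in the $\rho$-eigenspace of $W$, and the third is constant. Let $\delta_t$ be the eigenvalue of $A_tP_t$ on that eigenspace. For every node $i$,

$$
\Big\|\frac{q_i^t}{\alpha_tL}-(e+\delta_tc_i)\Big\|\le\frac\delta4.\tag{8}
$$

Let $\mathcal E$ be the event that this run has $C\le C_0$. On $\mathcal E$, Proposition 1 gives, for all $t$,

$$
\delta_t\ge\tfrac23\exp\Big(-\frac4\chi\sum_{j<t}(\deg B_j)^2\Big)\ge\tfrac23e^{-4KC_0/\chi}=\delta.
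$$

*Step 3: on $\mathcal E$, the projections onto $D$ and $D'$ agree.* Write $q_i^t=a+be$ with $a\perp e$. We have $\tau/(\alpha_tL)\le G\tau\le\delta/12$, so (8) yields

$$
\|a\|-\tau\ge\tfrac23\alpha_tL\delta,\qquad b\le\tfrac54\alpha_tL.
$$

The projection of $q_i^t$ onto $D$ is thus the rim point $x=\tau a/\|a\|$. At the apex of $D'$,

$$
\langle q_i^t-x,\eta e-x\rangle=b\eta-\tau(\|a\|-\tau)\le\alpha_tL\tau\delta\big(\tfrac58-\tfrac23\big)<0.
$$

Hence $\langle q_i^t-x,x'-x\rangle\le0$ for all $x'\in D\cup\{\eta e\}$, and so for all $x'\in D'$. This shows that $x$ is also the projection onto $D'$.

*Step 4: conclusion.* Run the method on both problems with the same random seed. By induction on $t$, the runs and their outputs coincide on $\mathcal E$. A common output has squared errors summing to at least $n\eta^2/2$. Accuracy on both problems gives

$$
\mathbb P(\mathcal E)\,n\eta^2/2\le6\kappa n\epsilon,
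$$

so $\mathbb P(\mathcal E)\le1/2$. On the problem with the disc,

$$
\mathbb E[C]\ge\frac{C_0}2=\frac{\chi}{32K}\ln\frac1{69984\,\kappa\Gamma^2\epsilon}.
$$

This implies the stated bound. ∎

## Appendix D: Proof of Theorem 2

Let $\bar g=\frac1n\sum_i\nabla f_i(x^\star)$ and $y_i^\star=\bar g-\nabla f_i(x^\star)$. Then $\mathbf 1^{\sf T}\mathbf y^\star=0$ and $\|\mathbf y^\star\|\le\|\nabla F(\mathbf x^\star)\|$. Also $x^\star=\mathrm{prox}_{\alpha r}(x^\star-\alpha\bar g)$ for every $\alpha>0$.

*Upper bound in (a).* Apply (5) with $\omega=\alpha$, $\mathbf y=\mathbf y^t-\mathbf y^\star$ and

$$
\mathbf a=\mathbf x^t-\mathbf x^\star-\alpha\big(\nabla F(\mathbf x^t)-\nabla F(\mathbf x^\star)\big).
$$

We have $\|\mathbf a\|^2\le\zeta_0\|\mathbf x^t-\mathbf x^\star\|^2$ and $\|\mathbf y\|^2\ge\sigma\|\mathbf y\|_\dagger^2$. Nonexpansiveness of the proximal mapping gives $\|\mathbf x^{t+1}-\mathbf x^\star\|\le\|\mathbf z^+\|$. Iterating,

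$$
\mathbb E\|\mathbf x^T-\mathbf x^\star\|^2\le\max\{\zeta_0,1-p^2\sigma\}^T\max\Big\{1,\frac{\alpha^2\mu L}{p^2\sigma}\Big\}\Delta.\tag{9}
$$

*Lower bound in (a).* Take $d=1$, $r=0$ and $f_i(x)=\frac h2(x-1)^2$ with $h\in\{\mu,L\}$. Then

$$
\|\mathbf x^T-\mathbf x^\star\|^2=(1-\alpha h)^{2T}\Delta,\tag{10}
$$

so $\zeta^\star\ge\zeta_0$.

Next let $\mathbf c$ be a unit eigenvector of $B$ for $\sigma$. For $m\in(0,1]$, take

$$
f_i(x)=\tfrac\mu2x^2-c_ix,\qquad r(x)=\frac{1-m}{2\alpha m}x^2.\tag{11}
$$

Here $x^\star=0$, $\Delta=1/(\mu L)$, and $\mathrm{prox}_{\alpha r}$ is multiplication by $m$.

We apply the polynomial method, as used for example in [15], in the variable $m$. The iterate $\mathbf x^T(m)$ is a polynomial of degree at most $T$ with random coefficients. At $m=0$ all iterates vanish, and

$$
\mathbf c-\mathbf y^{t+1}=(1-p\theta_t\sigma)(\mathbf c-\mathbf y^t).
$$

Consequently,

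$$
\mathbf d:=\frac{d\mathbf x^T}{dm}(0)=\alpha(1-\theta_{T-1}\sigma)\prod_{t<T-1}(1-p\theta_t\sigma)\,\mathbf c.
$$

Markov's inequality on $[0,1]$, applied to $m\mapsto\mathbb E\langle\mathbf x^T(m),\mathbf d\rangle$, gives

$$
\mathbb E\|\mathbf d\|^2\le2T^2\sup_m|\mathbb E\langle\mathbf x^T(m),\mathbf d\rangle|.
$$

By Cauchy–Schwarz and independence of the coins,

$$
\sup_m\mathbb E\|\mathbf x^T(m)\|^2\ge\frac{\mathbb E\|\mathbf d\|^2}{4T^4}=\frac{\alpha^2\,\mathbb E(1-\theta_0\sigma)^2}{4T^4}\,(1-2p^2\sigma+p^3\sigma^2)^{T-1}.
$$

Take $T$-th roots. The prefactor vanishes only if $p=\sigma=1$, and then $1-2p^2\sigma+p^3\sigma^2=0$. This proves (a).

*Part (b).* We may assume $\epsilon\le1/4$, since otherwise the bound is negative. As $\kappa\ge2$, we have $\alpha\mu<1$. Equation (10) with $h=\mu$ then forces $\alpha\mu T\ge1/2$.

Use (11) with $m=1-p/2$, and put

$$
X_t=\mathbb E\langle\mathbf x^t,\mathbf c\rangle,\qquad Y_t=1-\mathbb E\langle\mathbf y^t,\mathbf c\rangle,\qquad Z_t=\mathbb E\langle\hat{\mathbf z}^t,\mathbf c\rangle.
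$$

Let $q=(1-\alpha\mu)m(1-p\sigma)$. Then $0\le q\le1-p/2$ and $1-q\le\alpha\mu+p$. Taking expectations in (2) gives $Y_0=1$, $Z_0=\alpha$ and

$$
X_{t+1}=m(1-p\sigma)Z_t,\qquad Y_{t+1}=Y_t-\frac{p^2\sigma}{\alpha}Z_t,\qquad Z_{t+1}=qZ_t+\alpha Y_{t+1}.
$$

We claim that $0\le Z_t\le4\alpha Y_t/p$. This holds at $t=0$. If it holds at $t$, then

$$
(1-4p\beta)Y_t\le Y_{t+1}\le Y_t.
$$

Since $\beta\le1/16$, we have $1-p/2\le(1-p/4)(1-4p\beta)$. Therefore

$$
0\le Z_{t+1}\le\tfrac{4\alpha}p\big(1-\tfrac p4\big)Y_{t+1}+\alpha Y_{t+1}=\tfrac{4\alpha}pY_{t+1},
$$

which proves the claim.

Write $N=pT$. Since $1-4p\beta\ge e^{-5p\beta}$, we have $Y_t\ge e^{-5\beta N}$ for $t\le T$. Bernoulli's inequality gives $\sum_{j<T}q^j\ge T/(1+T(1-q))$. Using $\alpha\mu T\ge1/2$,

$$
Z_{T-1}\ge\frac{\alpha T\,e^{-5\beta N}}{1+\alpha\mu T+N}\ge\frac{e^{-5\beta N}}{\mu(3+2N)}.
$$

Now $X_T\ge\frac{15}{32}Z_{T-1}$ and $3+2N\le(2/\beta)e^{\beta N}$. Hence

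$$
\epsilon\ge\mu L\,\mathbb E\|\mathbf x^T\|^2\ge\mu LX_T^2\ge\frac{\beta^2}{20}e^{-12\beta N}.
$$

Solving for $N$ proves (b). ∎

## Appendix E: Proof of Corollary 1

(a) We use Chebyshev acceleration as in [6]. Let $\mathcal T_K$ be the Chebyshev polynomial of degree $K$, and set

$$
B=\frac12\Big(I-\frac{\mathcal T_K(W/\rho)}{\mathcal T_K(1/\rho)}\Big).
$$

We have $|\mathcal T_K|\le1$ on $[-1,1]$ and $\mathcal T_K(1/\rho)\ge1+K^2/\chi$. Thus $B$ is admissible. Since $K^2\le4\chi/\kappa$,

$$
\sigma\ge\frac{K^2}{2(\chi+K^2)}\ge\frac{K^2}{10\chi},\qquad 1-\zeta_0\ge\frac1\kappa\ge\frac{K^2}{10\chi}.
$$

Substitute these bounds into (9).

(b) Proposition 1, applied to $I-2B$, gives $\sigma\le\beta:=3K^2/(2\chi)\le1/16$. For $\epsilon\le(3\chi)^{-4}$,

$$
\ln\frac{\beta^2}{20\epsilon}\ge\ln\frac1{9\chi^2\epsilon}\ge\frac12\ln\frac1\epsilon.
$$

Theorem 2(b) now bounds the expected number $KpT$ of rounds as claimed. ∎

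## Appendix F: Proof of Theorem 3

The matrix $B=(I-W)/2$ is admissible, and its nonzero eigenvalues are at least $\sigma$. The parameters satisfy

$$
\frac{\omega^2}{p^2\sigma}=\frac\kappa4.\tag{12}
$$

Take $\bar g$ and $\mathbf y^\star$ from Appendix D, and let every row of $\mathbf z^\star$ be $x^\star-\bar g/L$. The map

$$
S=(\mathrm{Id}-\tfrac1L\nabla F)\circ\mathrm{prox}_{r/L}
$$

is $(1-1/\kappa)$-Lipschitz, and $\mathbf z^\star=S(\mathbf z^\star)-\mathbf y^\star/L$.

Fix $t$ and abbreviate

$$
\mathbf z=\mathbf z^t-\mathbf z^\star,\qquad \mathbf y=\frac{\mathbf y^t-\mathbf y^\star}L,\qquad \mathbf e=\mathbf z-\big(S(\mathbf z^t)-S(\mathbf z^\star)\big).
$$

In these variables, (3) is the step of Lemma 1 with $\mathbf a=\mathbf z-\omega\mathbf e$. Since $\omega\le1/2$,

$$
\|\mathbf a\|^2=(1-\omega)\|\mathbf z\|^2+\omega\|\mathbf z-\mathbf e\|^2-\omega(1-\omega)\|\mathbf e\|^2\le\Big(1-\frac\omega\kappa\Big)\|\mathbf z\|^2-\frac\omega2\|\mathbf e\|^2.
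$$

Define

$$
V_t=\|\mathbf z\|^2+\frac{\omega^2}{p^2}\|\mathbf y\|_\dagger^2,\qquad U_t=\frac{\omega}{p^2}\langle\mathbf z,B^\dagger\mathbf y\rangle.
$$

Let $\mathbb E_t$ denote expectation over $\theta_t$. By (5),

$$
\mathbb E_tV_{t+1}\le V_t-\frac\omega\kappa\|\mathbf z\|^2-\frac\omega2\|\mathbf e\|^2-\omega^2\|\mathbf y\|^2.\tag{13}
$$

In (6), use $\|\mathbf a\|\le\|\mathbf z\|$ and

$$
|\langle\mathbf e,B^\dagger\mathbf y\rangle|\le\tfrac12\|\mathbf y\|_\dagger^2+\tfrac1{2\sigma}\|\mathbf e\|^2.
$$

Together with (12), this gives

$$
\mathbb E_tU_{t+1}\le U_t-\frac{\omega^2}{4p^2}\|\mathbf y\|_\dagger^2+\frac\kappa8\|\mathbf e\|^2+4\|\mathbf z\|^2+4\omega^2\|\mathbf y\|^2.\tag{14}
$$

Set $\nu=\omega/(5\kappa)$ and $\Phi_t=V_t+\nu U_t$. We have $\nu\kappa/8\le\omega/2$, $4\nu\le1$ and $\omega/\kappa-4\nu=\nu$. Adding $\nu$ times (14) to (13) therefore yields

$$
\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac\nu4V_t.
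$$

By Cauchy–Schwarz and (12),

$$
\nu|U_t|\le\frac{\nu}{2p\sqrt\sigma}V_t=\frac{V_t}{20\sqrt\kappa}.
$$

In particular $\frac34V_t\le\Phi_t\le\frac54V_t$. It follows that $\mathbb E_t\Phi_{t+1}\le(1-\nu/5)\Phi_t$, and so

$$
\mathbb EV_t\le\tfrac53(1-\nu/5)^tV_0.
$$

Nonexpansiveness gives $\|\mathbf x^t-\mathbf x^\star\|^2\le V_t$. By (12),

$$
V_0\le2\|\mathbf x^\star\|^2+\Big(2+\frac\kappa4\Big)\frac{\|\nabla F(\mathbf x^\star)\|^2}{L^2}\le\frac94\Delta.
$$

This proves the rate. The complexities follow from $\kappa/\omega=2\max\{\kappa,\sqrt{2\kappa\chi}\}$ and $p\kappa/\omega=2\sqrt{2\kappa\chi}$. ∎
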